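\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ug}{\underline{g}}
\newcommand{\bg}{\bar{\gamma}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On a Reflection Argument for Dynamic Pricing with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wang, Talluri and Li that UCB and Thompson sampling
both price with $\tilde O(d\sqrt T)$ regret under generalized linear demand
and arbitrary covariates. We give a short, self-contained proof for the same
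algorithms under the same assumptions. The new step is to reflect a sampled
parameter through the true one. Either the sample or its mirror image is
optimistic, and their two laws differ by an explicit Gaussian likelihood
ratio. As a result, the analysis needs (i) no lower bound on the probability
of optimism, (ii) no resampling or conditioning on a good event, and (iii) no
convexity of the revenue. One exponential moment of the estimation error
serves both algorithms. We recover the original UCB bound exactly and
improve the Thompson sampling bound by a factor of order $\sqrt{\log T}$,
to $O(d\sqrt T\log T)$.
\end{abstract}

\section{Introduction}

We study a seller who, in each of $T$ periods, sees a covariate vector
$x_t\in\R^d$, posts a price, and receives a noisy demand whose mean follows
a generalized linear model with unknown coefficients. \citet{wang} proved
that an upper confidence bound (UCB) rule and a Thompson sampling rule each
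have regret $\tilde O(d\sqrt T)$, however the covariates are generated.
These are Theorems 1 and 3 of their arXiv version, whose numbering we use.

The difficult half is Thompson sampling. A sample that overestimates the
optimal revenue is handled just as in UCB. A sample that underestimates it
may cause a loss at a price the seller never tries. The analyses known to us
deal with such pessimistic samples in three ways:
\begin{enumerate}
\item Show that, on a confidence event, a sample is optimistic with constant
probability, and then charge the pessimistic samples to the optimistic ones
by a second argument. This is the route of \citet{wang}.
\item Alter the sampling rule to make it easier to analyze.
\item Assume that the action set is curved, which is false in pricing.
\end{enumerate}

We take none of these routes. Our contributions are the following:
\begin{itemize}
\item We bound the loss from \emph{every} sample in the relevant parameter
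range, optimistic or not, by one deterministic inequality involving its
mirror image (Lemma~\ref{lem:reflect}). A change of variables and the
Cauchy--Schwarz inequality then give the regret bound. This replaces both
stages of the first route.
\item We derive both theorems from a single moment estimate at a fixed time
(Proposition~\ref{prop:moment}), which needs no maximal inequality, stopping
time or Taylor expansion. For UCB this only shortens the standard argument;
the new idea is in the Thompson sampling half.
\item As a by-product, we obtain for Thompson sampling the rate
$O(d\sqrt T\log T)$ announced in the abstract of \citet{wang}. The bound
in their Theorem 3 has a further factor $\sqrt{\log(4T^2)}$.
\end{itemize}

After a review of related proofs in \S\ref{sec:lit}, we fix the model in
\S\ref{sec:setup}. Estimation and UCB are treated in \S\ref{sec:ucb},
Thompson sampling in \S\ref{sec:ts}, and \S\ref{sec:end} concludes.
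Appendix~\ref{app} contains all the proofs. They invoke no result from the
bandit or pricing literature.

\subsection{Literature Review}\label{sec:lit}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{1.75in}|p{2.05in}|p{0.8in}|p{0.85in}}
\toprule
Paper & Treatment of pessimistic samples & Optimism probability & Change to the rule\\
\midrule
\citet{agrawal} & Saturated and unsaturated actions & Needed & None\\
\citet{abeille}, \citet{wang} & Second sample, conditioned to be optimistic & Needed & None\\
\citet{perneczky} & Cantelli and Gaussian Poincar\'e inequalities & Needed & Warm-up\\
\citet{kitamura} & Both signs of the noise are tried & Not needed & Two oracle calls\\
\citet{gopalan} & Convexity and Gaussian comparison & Not needed & Frozen mean\\
This paper & Reflection through the true parameter & Not needed & None\\
\bottomrule
\end{tabular}
\caption{Frequentist analyses of Thompson sampling. The third column records
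whether the proof bounds the probability of an optimistic sample from below.
Apart from \citet{wang} and this paper, the entries concern linear or
generalized linear bandits.}
\label{tab}
\end{table}

\citet{ban} study this demand model with i.i.d.\ covariates. The two
algorithms below are those of \citet{wang}, as is the observation that
sampling in two dimensions saves a factor $\sqrt d$. Our estimation step
uses classical tools: monotonicity of the score \citep{filippi}, the method
of mixtures \citep{pena,abbasi}, and the elliptical potential argument
\citep{lai,dani,abbasi}. We reprove what we need from them.

\citet{abeille} introduced the idea of comparing the sampled model with an
optimistic one at the latter's best action, and Lemma~\ref{lem:reflect}
keeps that comparison. They find the optimistic model by conditioning a
second sample, whereas we write it down. \citet{hamidi} and \citet{janz}
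give general frameworks built on optimism and confidence sets, and
\citet{abeille25} treat smooth, strongly convex action sets.
Table~\ref{tab} compares the proofs closest to ours.

Symmetry has also been used before. \citet{janz} and \citet{kitamura} flip
the perturbation about the \emph{estimate}, as a step of the algorithm.
\citet{gopalan} reflects the sampling \emph{mean} through the true
parameter, and uses convexity of the optimal value to analyze a sampler
whose mean is frozen in stages. We reflect the \emph{sample} through the
true parameter, only in the analysis, and pay with a likelihood ratio. We
have not seen this argument elsewhere. Averaging its cost over the
estimation error resembles the inverse-probability moments that
\citet{agrawalb} use for finitely many arms.

\section{Problem Setup}\label{sec:setup}

For a price $p\in[\underline p,\bar p]$, let $z_t(p)=(x_t,px_t)\in\R^{2d}$.
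The seller observes $x_t\in\mathcal X$, posts $p_t$, and receives the demand
\[
D_t=g(z_t^\top\theta^*)+\epsilon_t,\qquad z_t=z_t(p_t).
\]
The link $g$ is known and $\theta^*=(\alpha^*,\beta^*)$ is unknown. Let
$\mathcal H_{t-1}$ contain $x_t$ and everything from earlier periods. The
assumptions are those of \citet{wang}, in the same order.

\begin{assumption}[Boundedness]\label{a:bound}
We have $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le\bar\theta\}$, with
$\bar\theta>0$. Prices are nonnegative. For all $x\in\mathcal X$ and
$p\in[\underline p,\bar p]$, we have $\|(x,px)\|_2\le1$ and
$0\le g((x,px)^\top\theta^*)\le\bar D$.
\end{assumption}

\begin{assumption}[Link function]\label{a:link}
The function $g$ is increasing and differentiable, and
$0<\ug\le g'((x,px)^\top\theta)\le\bar g$ for all $x\in\mathcal X$,
$p\in[\underline p,\bar p]$ and $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Demand shock]\label{a:noise}
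The shocks are conditionally centered and sub-Gaussian:
$\E[e^{s\epsilon_t}\mid\mathcal H_{t-1},p_t]\le e^{\bar\sigma^2s^2/2}$
for all $s\in\R$.
\end{assumption}

Two conventions of the original proofs are made explicit here. Prices and
mean demands are nonnegative, so one period loses at most $\bar p\bar D$.
The shock does not react to the seller's private randomization, so $p_t$
may be included in the conditioning. All maximizers below are selected by
an arbitrary fixed measurable rule.

\paragraph{Performance measure.}
Write $R_t(p,\theta)=p\,g(z_t(p)^\top\theta)$ for the mean revenue. The
regret is
\[
\mathrm{Reg}_T=\sum_{t=1}^T\E\Delta_t,\qquad
\Delta_t=\max_pR_t(p,\theta^*)-R_t(p_t,\theta^*)\in[0,\bar p\bar D].
\]
Throughout we use the constants
\[
L=\bar g\bar p,\qquad
\Lambda=2d\log\Big(1+\frac T{2d}\Big),\qquad
\ell=2\log T+\Lambda,\qquad
\bg=2\bar\theta+\frac{2\bar\sigma}{\ug}\sqrt\ell .
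\]

\section{Parameter Estimation and UCB-Based Pricing}\label{sec:ucb}

This section prepares the two estimates shared by the algorithms and
applies them to UCB.

\subsection{The Quasi-likelihood Estimator and its Moments}

As in the theorems of \citet{wang}, the regularization parameter is $1$.
After a change of variable, and up to an additive constant in the
objective, their estimator is
\begin{equation}\label{eq:mle}
\hat\theta_t=\argmax_{\theta\in\Theta}
\Big\{-\frac{\ug}{2}\|\theta\|_2^2
+\sum_{s=1}^t\int_0^{z_s^\top\theta}\big(D_s-g(y)\big)\,dy\Big\}.
\end{equation}
With $\|u\|_M=\sqrt{u^\top Mu}$, define the design matrix, the width of a
price, and the width of the posted price:
\[
M_t=I_{2d}+\sum_{s=1}^tz_sz_s^\top,\qquad
w_t(p)=\|z_t(p)\|_{M_{t-1}^{-1}},\qquad W_t=w_t(p_t).
\]
For $\theta,\theta'\in\Theta$, the mean value theorem and Cauchy--Schwarz give
\begin{equation}\label{eq:lip}
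|R_t(p,\theta)-R_t(p,\theta')|\le L\,w_t(p)\,\|\theta-\theta'\|_{M_{t-1}}.
\end{equation}
The first estimate says that the posted prices have small total width.

\begin{lemma}[Elliptical potential]\label{lem:pot}
Under Assumption~\ref{a:bound}, any policy has $\log\det M_t\le\Lambda$
for $t\le T$, and $\sum_{t=1}^T\sqrt{\E W_t^2}\le\sqrt{2T\Lambda}$.
\end{lemma}

\paragraph{Estimation error.}
The second estimate concerns the normalized error
$V_t=\|\hat\theta_{t-1}-\theta^*\|_{M_{t-1}}/\bg$.

\begin{proposition}\label{prop:moment}
Under Assumptions~\ref{a:bound}--\ref{a:noise}, for any policy and any
$1\le t\le T$,
\[
\E e^{sV_t^2}\le e^{s/4}\qquad\text{for all }0\le s\le2\ell.
\]
In particular, $\E V_t^2\le1/4$ and $\PP(V_t>1)\le T^{-3}$.
\end{proposition}

Thus, as far as these moments can tell, the error is at most half the
radius $\bg$. Since regret is a sum of expectations, a statement about one
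period at a time is enough.

\subsection{UCB-Based Pricing}

Algorithm~\ref{alg:ucb} posts the best price for the most favorable
parameter near the estimate.

\begin{algorithm}[ht]
\caption{UCB Pricing \citep{wang}}\label{alg:ucb}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$}
\STATE Observe $x_t$ and form
$\Theta_t=\{\theta\in\Theta:\|\theta-\hat\theta_{t-1}\|_{M_{t-1}}\le\bg\}$.
\STATE Choose $(p_t,\theta_t)$ to maximize $R_t(p,\theta)$ over
$[\underline p,\bar p]\times\Theta_t$, and post $p_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ucb}
Under Assumptions~\ref{a:bound}--\ref{a:noise}, for every covariate
sequence, Algorithm~\ref{alg:ucb} satisfies
\[
\mathrm{Reg}_T\le4\bar g\bar p\bg\sqrt{dT\log\Big(1+\frac T{2d}\Big)}+\bar p\bar D.
\]
\end{theorem}

This is Theorem 1 of \citet{wang}, including its constants.

\section{Thompson Sampling-based Pricing}\label{sec:ts}

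We now turn to the randomized rule, where the reflection argument enters.

\subsection{Algorithm}

Revenue in period $t$ depends on $\theta$ only through the pair
$X_t^\top\theta\in\R^2$. Algorithm~\ref{alg:ts} perturbs the estimate of
this pair with covariance $\bg^2\Sigma_t$, where
\[
X_t=\begin{pmatrix}x_t&0\\0&x_t\end{pmatrix}\in\R^{2d\times2},\qquad
\Sigma_t=X_t^\top M_{t-1}^{-1}X_t .
\]
In the notation of \citet{wang}, $\Sigma_t$ is $\tilde M_{t-1}^{-1}$.

\begin{algorithm}[ht]
\caption{Thompson Sampling Pricing \citep{wang}}\label{alg:ts}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$}
\STATE Observe $x_t$ and draw $\eta_t\sim\mathcal N(0,I_2)$ independently of $\mathcal H_{t-1}$.
\STATE Set $(\tilde a_t,\tilde b_t)=X_t^\top\hat\theta_{t-1}+\bg\,\Sigma_t^{1/2}\eta_t$.
\STATE Post a price $p_t$ that maximizes $p\,g(\tilde a_t+\tilde b_tp)$ over $[\underline p,\bar p]$.
\ENDFOR
\end{algorithmic}
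\end{algorithm}

\subsection{Regret Analysis}

Samples can leave $\Theta$, so \citet{wang} require the derivative bounds
on a larger ball.

\begin{assumption}[Link function on the sampling range]\label{a:wide}
Assumption~\ref{a:link} holds with $\Theta$ replaced by
$\tilde\Theta=\{\theta:\|\theta\|_2\le\bar\theta+K\bg\}$, where
$K=2\sqrt{\log(4T^2)}$.
\end{assumption}

Inequality \eqref{eq:lip} then holds on $\tilde\Theta$. The key observation
is that $\theta^*+h$ and $\theta^*-h$ cannot both underestimate demand at
the optimal price. It has the following consequence.

\begin{lemma}[Reflection]\label{lem:reflect}
Under Assumptions~\ref{a:bound} and~\ref{a:wide}, suppose that both points
$\theta^\pm=\theta^*\pm h$ lie in $\tilde\Theta$, and let $p^\pm$ maximize
$R_t(\cdot,\theta^\pm)$. Then
\[
\max_pR_t(p,\theta^*)-R_t(p^+,\theta^*)
\le L\|h\|_{M_{t-1}}\big(w_t(p^+)+2w_t(p^-)\big).
\]
\end{lemma}

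Think of $\theta^+$ as the sample. The width of the unknown optimal price
does not appear in the bound. In its place is the width of $p^-$, a price
the algorithm could equally have posted. If the estimate were exact, $p^-$
and $p^+$ would have the same law. In general the two laws differ by a
Gaussian shift of length at most $2V_t$, and
Proposition~\ref{prop:moment} pays for that shift.

\begin{theorem}\label{thm:ts}
Under Assumptions~\ref{a:bound}, \ref{a:noise} and~\ref{a:wide}, for every
covariate sequence and every $T\ge6$, Algorithm~\ref{alg:ts} satisfies
\[
\mathrm{Reg}_T\le20\bar g\bar p\bg\sqrt{dT\log\Big(1+\frac T{2d}\Big)}+\bar p\bar D
=O(d\sqrt T\log T).
\]
\end{theorem}

Theorem 3 of \citet{wang} has $36\sqrt{2e\pi\log(4T^2)}$ in place of $20$
and $2\bar p\bar D$ in place of $\bar p\bar D$, so it follows from
Theorem~\ref{thm:ts}. The proof uses only three properties of the revenue:
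monotonicity in a linear index, the Lipschitz bound \eqref{eq:lip}, and
the bound $\Delta_t\le\bar p\bar D$.

\section{Conclusion}\label{sec:end}

We have reproved the UCB and Thompson sampling guarantees for pricing with
arbitrary covariates from one determinant bound, one Gaussian integral and
one reflection. Pairing a sample with its mirror image removes the need to
estimate how often the algorithm is optimistic, and the resulting bound is
within a factor of five of the UCB bound. We have not addressed the
inventory-constrained model of \citet{wang}, which requires a separate dual
argument.

\appendix
\section{Appendix for Proofs}\label{app}

When a period $t$ is fixed, we abbreviate $M=M_{t-1}$ and
$\delta=\hat\theta_{t-1}-\theta^*$. Unmarked norms are Euclidean.

\subsection{Proofs for Section~\ref{sec:ucb}}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The $2d$ eigenvalues of $M_t$ sum to at most $2d+T$, so the
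arithmetic--geometric mean inequality gives $\log\det M_t\le\Lambda$.
A rank-one update gives $\det M_t=(1+W_t^2)\det M_{t-1}$. Since $W_t\le1$,
\[
\sum_{t=1}^TW_t^2\le2\sum_{t=1}^T\log(1+W_t^2)=2\log\det M_T\le2\Lambda.
\]
Take expectations and apply Cauchy--Schwarz to the sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Let $S=\sum_{i<t}\epsilon_iz_i$. Since $\Theta$ is convex, the gradient of
the objective in \eqref{eq:mle} at its maximizer $\hat\theta_{t-1}$ has
nonnegative inner product with $\delta$. Using $g'\ge\ug$, we get
\[
0\le-\ug\,\hat\theta_{t-1}^\top\delta
+\sum_{i<t}\big(\epsilon_i+g(z_i^\top\theta^*)-g(z_i^\top\hat\theta_{t-1})\big)z_i^\top\delta
\le(S-\ug\theta^*)^\top\delta-\ug\|\delta\|_M^2 .
\]
By Cauchy--Schwarz and $M\succeq I$, it follows that
\begin{equation}\label{eq:foc}
\|\delta\|_M\le\bar\theta+\|S\|_{M^{-1}}/\ug .
\end{equation}
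If $\bar\sigma=0$, this gives $V_t\le1/2$ and we are done. Otherwise put
$Y=\|S\|_{M^{-1}}/\bar\sigma$. For each fixed $u\in\R^{2d}$, applying
Assumption~\ref{a:noise} one period at a time gives
\[
\E\exp\Big(u^\top S/\bar\sigma-\tfrac12\sum_{i<t}(u^\top z_i)^2\Big)\le1 .
\]
Average over $u\sim\mathcal N(0,I_{2d})$ and complete the square. The
result is $\E[e^{Y^2/2}/\sqrt{\det M}]\le1$, so
$\E e^{Y^2/2}\le e^{\Lambda/2}\le e^{\ell/2}$ by Lemma~\ref{lem:pot}.

With $q=2\bar\theta/\bg\in(0,1)$, inequality \eqref{eq:foc} reads
$2\sqrt\ell\,V_t\le q\sqrt\ell+(1-q)Y$. The function $y\mapsto e^{y^2/2}$
is convex and increasing on $[0,\infty)$, so
\[
\E e^{2\ell V_t^2}\le qe^{\ell/2}+(1-q)\E e^{Y^2/2}\le e^{\ell/2}.
\]
This is the claim for $s=2\ell$. Jensen's inequality gives it for smaller
$s$, and also gives $\E V_t^2\le1/4$. Markov's inequality gives
$\PP(V_t>1)\le e^{-3\ell/2}\le T^{-3}$.
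\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
If $V_t\le1$, then $\theta^*\in\Theta_t$. The choice of $(p_t,\theta_t)$ and
\eqref{eq:lip} then give
\[
\Delta_t\le R_t(p_t,\theta_t)-R_t(p_t,\theta^*)\le2L\bg W_t .
\]
Hence $\E\Delta_t\le2L\bg\sqrt{\E W_t^2}+\bar p\bar D/T^3$. Sum over $t$
using Lemma~\ref{lem:pot} and $\sqrt{2T\Lambda}=2\sqrt{dT\log(1+T/(2d))}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ts}}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Let $p^*$ maximize $R_t(\cdot,\theta^*)$ and put $c=L\|h\|_M$. Then
\begin{align*}
R_t(p^*,\theta^*)
&\le\max\{R_t(p^*,\theta^+),\,R_t(p^*,\theta^-)\}\\
&\le\max\{R_t(p^+,\theta^+),\,R_t(p^-,\theta^-)\}\\
&\le R_t(p^+,\theta^+)+2c\,w_t(p^-)\\
&\le R_t(p^+,\theta^*)+c\,w_t(p^+)+2c\,w_t(p^-).
\end{align*}
The first line holds because one of $\pm z_t(p^*)^\top h$ is nonnegative and
$g$ is increasing. The second is the optimality of $p^\pm$. The third uses
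\eqref{eq:lip} and $R_t(p^-,\theta^+)\le R_t(p^+,\theta^+)$. The last is
\eqref{eq:lip} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Fix $t$. If $x_t=0$, the algorithm uses the true revenue function and
$\Delta_t=0$. Otherwise $\Sigma_t$ is invertible.

\emph{Step 1: center the sample at $\theta^*$.} Set
\[
U=M^{-1}X_t\Sigma_t^{-1/2},\qquad v=U^\top M\delta/\bg,\qquad\xi=v+\eta_t .
\]
Since $U^\top MU=I_2$, we have $\|Uy\|_M=\|y\|$ for $y\in\R^2$, and
$\|v\|\le V_t$. Since $X_t^\top U=\Sigma_t^{1/2}$ and
$\bg v=\Sigma_t^{-1/2}X_t^\top\delta$, we also have
$(\tilde a_t,\tilde b_t)=X_t^\top(\theta^*+\bg U\xi)$.

Let $p(y)$ be the price the algorithm would post if $\xi=y$. It maximizes
$R_t(\cdot,\theta^*+\bg Uy)$. Put $f(y)=\|y\|\,w_t(p(y))$, so that
$f(\xi)=\|\xi\|W_t$. If $\|\xi\|\le K$, both points $\theta^*\pm\bg U\xi$
lie in $\tilde\Theta$, because $M\succeq I$. Lemma~\ref{lem:reflect}
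therefore gives
\begin{equation}\label{eq:path}
\Delta_t\le L\bg\big(f(\xi)+2f(-\xi)\big)+\bar p\bar D\,\mathbf 1\{\|\xi\|>K\}.
\end{equation}
Since $K\ge2$ and $\PP(\|\eta_t\|>r)=e^{-r^2/2}$ in two dimensions,
\begin{equation}\label{eq:tail}
\PP(\|\xi\|>K)\le\PP(V_t>1)+\PP(\|\eta_t\|>K/2)\le\frac1{T^3}+\frac1{2T}\le\frac1T .
\end{equation}

\emph{Step 2: undo the reflection.} Given $\mathcal H_{t-1}$, the vector $v$
and the function $f$ are fixed, and $\xi$ has density $\varphi(y-v)$, where
$\varphi$ is the standard Gaussian density on $\R^2$. The density of $-\xi$
is $\varphi(y+v)=\varphi(y-v)e^{-2v^\top y}$. Hence
$\E f(-\xi)=\E[f(\xi)e^{-2v^\top\xi}]$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E[f(\xi)+2f(-\xi)]\le\sqrt{\E W_t^2}\,
\Big(\sqrt{\E\|\xi\|^2}+2\sqrt{\E[\|\xi\|^2e^{-4v^\top\xi}]}\Big).
\end{equation}

\emph{Step 3: evaluate the two moments.} By Proposition~\ref{prop:moment},
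$\E\|\xi\|^2=2+\E\|v\|^2\le9/4$. Next,
$\varphi(y-v)e^{-4v^\top y}=e^{4\|v\|^2}\varphi(y+3v)$ and
$2+9r\le2e^{9r/2}$, so
\[
\E[\|\xi\|^2e^{-4v^\top\xi}]
=\E\big[(2+9\|v\|^2)e^{4\|v\|^2}\big]
\le2\,\E e^{17V_t^2/2}\le2e^{17/8}<17 .
\]
Here Proposition~\ref{prop:moment} applies with $s=17/2$, because $T\ge6$
gives $\ell\ge2\log T+2\log(1+T/2)>6$.

Since $3/2+2\sqrt{17}<10$, inequalities \eqref{eq:path}--\eqref{eq:cs} yield
\[
\E\Delta_t\le10L\bg\sqrt{\E W_t^2}+\bar p\bar D/T .
\]
Summing over $t$ with Lemma~\ref{lem:pot} proves the theorem.
\end{proof}

\end{document}
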